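# On the Limits of Edge-Difference Minimization in Relative De-anonymization: Quantification and Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study when minimizing the edge difference between two correlated Chung–Lu graphs de-anonymizes the $\theta n$ users of largest degree. This attack underlies the Relative De-anonymizability (RD) quantification of Ji et al. [1]. The sampling probability $s$ is fixed throughout. First, suppose that edge probabilities are small, the total degree is at least $\sqrt n$, and low-degree users hold a small share of it. We prove that the attack errs on a user of large expected degree $d$ with probability at most $e^{-(1-\eta)s^2d}+n^{-2}$, and the constant $s^2$ is optimal. Second, we construct graphs with a sparse low-degree periphery in which the attack misses almost every target, although the edges among the targets identify all of them. When the periphery degree tends to zero, we find the sharp threshold for perfect de-anonymization and the limiting fraction of de-anonymized targets, with or without top-degree seeds. As a consequence, for small edge probabilities, $s\in(1/2,1)$ and polynomially many targets, the edge-difference guarantee of [1] holds up to constants when $\theta=\Omega(1/\ln n)$, and has counterexamples whenever $\theta=o(1/\ln n)$.**

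## I. Introduction

A structure-based De-Anonymization (DA) attack aligns an anonymized graph with an auxiliary graph whose users are known. The standard objective is the *edge difference*, the number of user pairs on which the aligned graphs disagree. In sparse graphs, many low-degree users cannot be identified by any method. Ji et al. [1] therefore introduced *Relative De-anonymizability* (RD), in which only the set $V_\theta$ of the $\theta n$ top-degree users has to be identified.

Their seed-free result [1, Theorem 6] asserts that, if $V_\theta$ is dense enough, every mapping that errs on $V_\theta$ has a larger edge difference than a mapping that is correct on $V_\theta$. Their evaluation accordingly reports its figures as lower bounds on the performance of an unbounded attack $\Xi$ that minimizes the edge difference. The supporting argument keeps only the edges inside $V_\theta$, on the grounds that the other edges contribute statistically the same amount under competing mappings.

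However, $\Xi$ also optimizes over the users outside $V_\theta$. If a target has many degree-one neighbors, $\Xi$ can pair them freely, and it is then rewarded for matching targets whose *observed* degrees agree. This reward is sampling noise, and it can outweigh all the edges among the targets.

**Contributions.** We quantify this effect, and thereby how far the guarantee of [1] can be improved.

1) When edge probabilities are small, the total degree is at least $\sqrt n$, and low-degree users hold a small share of it, we bound the error probability of $\Xi$ user by user, with the optimal exponent (Theorem 1). The degree sequence is otherwise arbitrary.

2) We construct graphs with a sparse periphery, in which each target has degree about $D$ and about $\kappa$ neighbors among the targets, where $\ln n\ll\kappa\ll D$. Every target is identifiable, but $\Xi$ misses almost all of them if $\kappa=o(\sqrt D)$ (Theorem 4).

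3) When the periphery degree tends to zero, however slowly, we solve this example exactly. Without seeds, put $r=s^2\kappa/\sqrt{s(1-s)D}$. Perfect DA has a sharp threshold at $r=\sqrt{\ln(\theta n)}$, and for constant $r$ the de-anonymized fraction is the largest root of $y=\operatorname{erf}(ry)$ (Theorems 2 and 3). We also treat seeds, maximum likelihood, and unequal sampling probabilities.

4) For small edge probabilities, $s\in(1/2,1)$ and polynomially many targets, we show that $\theta\asymp1/\ln n$ is the boundary of validity of the edge-difference guarantee of [1] (Theorem 6).

Section II reviews related work, and Section III gives the model. Section IV proves the general guarantee, and Section V analyzes the example. Section VI compares both with [1], and Section VII concludes.

## II. Related Work

### A. Graph Data DA

In [2], Narayanan and Shmatikov de-anonymized large social networks by propagation from seeds. In [3], Narayanan et al. obtained seeds by first aligning the top-degree users. In [4], Mao et al. gave a polynomial-time seed-free attack on correlated Erdős–Rényi (ER) graphs. It is exact when the squared correlation exceeds Otter's constant $\approx0.338$ by a fixed amount, the edge density is at most $1/2$, and the common edges have average degree at least $(1+\Omega(1))\ln n$.

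### B. De-anonymizability Quantification

*1) Seed-based Quantification:* Yartseva and Grossglauser [5] analyzed percolation matching in ER graphs, and Chiasserini et al. [6] treated scale-free graphs. The seed-based theorems of [1] use only the edges to the seeds. Our seeded results instead concern the full edge difference.

*2) Seed-free Quantification:* Pedarsani and Grossglauser [7] first analyzed edge-difference minimization in ER graphs, where it attains the sharp threshold for identifying all users [8][9]. Onaran et al. [10] studied its likelihood-weighted version in block models. Lyzinski and Sussman [11] showed that it can fail when the two graphs have different edge-probability matrices. In our counterexamples the two graphs have the same law, and likelihood weights do not help.

For Chung–Lu graphs, Rácz and Sridhar [12] proved that the $k$-core estimator identifies all users if $s^2\min_vd_v\ge(1+\Omega(1))\ln n$ and all edge probabilities are at most $n^{-1/2-\Omega(1)}$. For fixed $s$, Theorem 1 reaches this threshold with edge probabilities up to a constant, and it applies to individual users in the presence of unidentifiable ones. Du [13] and Vassaux [14] study the alignable set up to $o(n)$ users, which leaves target sets of size $o(n)$ undetermined. To our knowledge, the thresholds in Section V are new.

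*3) Borrowed Ideas:* The proof of Theorem 1 adapts the core method of Alon and Kahale [15] and the $k$-core analyses in [12][16]. Lemma 1 is a standard device from that literature. Lemma 2 uses the usual method of subtracting bijections [17]. The failure in Section V is analogous to the incidental-parameter phenomenon of Neyman and Scott [18]. The equation $y=\operatorname{erf}(ry)$ also governs the zero-temperature mean-field random-field Ising model [19].

## III. System Model, Definitions, and Preliminaries

### A. Data Model

Let $V$ be a set of $n$ users with prescribed degrees $d_v>0$. Write
$$\operatorname{vol}(U)=\sum_{v\in U}d_v,\qquad M=\operatorname{vol}(V),\qquad h=\max_vd_v^2/M\le1 .$$
The graph $G=(V,E)$ contains each pair $uv$ independently with probability $p_{uv}=d_ud_v/M$. This Chung–Lu model is the form of the configuration model used in the calculations of [1].

The anonymized graph $G^a$ and the auxiliary graph $G^u$ keep each edge of $G$ independently, with fixed probabilities $s_a$ and $s_u$. Unless stated otherwise, $s_a=s_u=s$. We write $H=G^a\cap G^u$, and we label the users so that the correct mapping is the identity.

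### B. Relative De-anonymizability

The *targets* $V_\theta$ are the $\theta n$ users with the largest $d_v$. The *seeds* form a deterministic, possibly empty, set $S$ of size $\Lambda$.

A permutation $\sigma$ of $V$ *matches* an edge $e$ of $G^a$ if $\sigma(e)$ is an edge of $G^u$. Its *overlap* is the number of edges it matches. Its edge difference $\Psi_\sigma$ is the total number of edges in $G^a$ and $G^u$ minus twice the overlap.

**Definition III.1.** *A* minimizer *is a permutation that minimizes $\Psi_\sigma$ among those fixing every seed. Following [1], $\sigma$ is a* $\theta$-relative DA *if it fixes every target, and a* $(\theta,\epsilon)$-relative DA *if it moves at most $\epsilon n$ targets.*

The attack $\Xi$ outputs a minimizer. Our results hold for all minimizers simultaneously, so they do not depend on how ties are broken.

### C. Preliminaries

We write a.a.s. for "with probability tending to 1", and $O_P,o_P$ for bounds in probability. A sum of independent indicators with mean at most $\mu$ is at least $x$ with probability at most $(\mathrm e\mu/x)^x$.

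For a permutation $\sigma$ and $X\subseteq V$, let $\sigma^X$ fix each user of $X$ and send each $v\notin X$ to the first of $\sigma(v),\sigma^2(v),\dots$ that lies outside $X$. This permutation keeps all fixed points of $\sigma$ and agrees with $\sigma$ outside $X\cup\sigma^{-1}(X)$.

**Lemma 1.** *Let $\phi$ be an injection from a subset of $V$ into $V$. Let $\mathcal F$ be a family of pairs $e$ in its domain with $\phi(e)\ne e$, and suppose $\sum_{e\in\mathcal F}p_ep_{\phi(e)}\le\mu$. Then*
$$\Pr\big(|\{e\in\mathcal F:e\in E,\ \phi(e)\in E\}|\ge x\big)\le3(3\mathrm e\mu/x)^{x/3}.$$

*Proof:* Joining $e$ to $\phi(e)$ gives a graph on $\mathcal F$ of maximum degree 2, so it has a proper 3-coloring. Within one color, the sets $\{e,\phi(e)\}$ are disjoint, and the indicators are independent. Some color must contribute at least $x/3$. □

## IV. RD Quantification for General Degree Sequences

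In this section, we show that $\Xi$ is reliable when low-degree users hold a small share of the total degree.

### A. Per-user Error

**Theorem 1.** *For every $s\in(0,1]$ and $\eta\in(0,1/2)$, there is a constant $C$ such that the following holds for all large $n$. Suppose that*
$$h\le1/C,\qquad M\ge\sqrt n,\qquad\operatorname{vol}(\{v:d_v<C\})\le M/C.$$
*Then, for every seed set and every user $i$ with $d_i\ge C$,*
$$\Pr(\text{some minimizer moves }i)\le e^{-(1-\eta)s^2d_i}+n^{-2}.$$

The last two assumptions hold whenever the average degree $M/n$ is at least $C^2$.

*Proof:* Choose $\gamma>0$ with $10\gamma\le s^2/8$ and $10\gamma\ln(\mathrm es^2/(10\gamma))\le\eta s^2/4$. Put $\delta=\gamma e^{-3-1/\gamma}$, and take $C$ large in terms of $s,\eta,\gamma,\delta$.

Let $L=\{v:d_v<C\}$. Call $v$ *heavy* if $d_v\ge M^{1/4}$, and note that $M^{1/4}\ge n^{1/8}$ and $\max_vd_v\le\sqrt M$. Call $U\subseteq V\setminus L$ *stable* if each $v\in U$ has at least $10\gamma d_v$ neighbors in $H$ and at most $\gamma d_v$ $G$-neighbors outside $U$. Unions of stable sets are stable, so there is a largest stable set $U^*$.

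*Step 1: every $i\notin L$ satisfies $\Pr(i\notin U^*)\le e^{-(1-\eta)s^2d_i}+n^{-4}$.*

Expose only the pairs that avoid $i$. Let $A$ consist of the users $v\notin L\cup\{i\}$ with fewer than $10\gamma d_v$ neighbors in $H-i$.

For a fixed set $A_0$ avoiding $i$, the number of edges of $H-i$ meeting $A_0$ has mean at least $s^2\operatorname{vol}(A_0)/4$. If $A=A_0$, this number is at most $s^2\operatorname{vol}(A_0)/8$. By Chernoff's bound, $\Pr(A=A_0)\le e^{-s^2\operatorname{vol}(A_0)/32}$. Since $V\setminus L$ has at most $2^{M/C}$ subsets, $\operatorname{vol}(L\cup A)\le\delta M/4$ except with probability $e^{-\Omega(M)}$.

Starting from $L\cup A$, repeatedly add any user $v\ne i$ with more than $\gamma d_v$ $G$-neighbors in the current set. Let $B$ be the final set. If the volume ever reaches $\delta M/2$, the first set to do so has volume at most $\delta M$ and spans at least $\gamma\delta M/4$ edges. A fixed set of volume at most $\delta M$ spans at most $\delta^2M/2$ edges in expectation. It therefore spans that many with probability at most
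$$(2\mathrm e\delta/\gamma)^{\gamma\delta M/4}\le e^{-\gamma\delta M/4}.$$
There are at most $2^{M/C}$ supersets of $L$. Hence $\operatorname{vol}(B)\le\delta M$ except with total probability $e^{-\Omega(M)}\le n^{-4}$.

Now expose the pairs containing $i$. The probability that $i$ has more than $\gamma d_i$ $G$-neighbors in $B$ is at most $(\mathrm e\delta/\gamma)^{\gamma d_i}\le e^{-d_i}$. Its degree in $H$ has mean $\mu=s^2d_i(1-d_i/M)$, and falls below $x=10\gamma d_i$ with probability at most
$$e^{-\mu}(\mathrm e\mu/x)^x\le e^{-(1-\eta/2)s^2d_i}.$$
If neither event occurs, then $V\setminus B$ is stable and contains $i$. As $d_i\ge C$, Step 1 follows.

*Step 2: the following holds with probability at least $1-n^{-3}$. Let $U\subseteq V\setminus L$ contain all heavy users, let $\sigma$ be any permutation, and let $T$ be the set of users in $U$ that $\sigma$ moves. Then at most $\gamma\operatorname{vol}(T)$ edges $e\in E$ lie inside $U$, meet $T$, and satisfy $\sigma(e)\in E$.*

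At most $|T|/2\le\gamma\operatorname{vol}(T)/3$ such edges have $\sigma(e)=e$. We divide the others into two classes.

In the first class, $\sigma(e)$ has a non-heavy endpoint, so $p_{\sigma(e)}\le M^{-1/4}\le n^{-1/8}$. Extend $\sigma|_T$ by the identity on $V\setminus(T\cup\sigma(T))$. This gives an injection $\phi$ that agrees with $\sigma$ on $U$, and there are at most $n^{2t}$ choices of $(T,\phi)$ with $|T|=t$. Apply Lemma 1 with $\mu=n^{-1/8}\operatorname{vol}(T)$ and $x=\gamma\operatorname{vol}(T)/3$. Since $\operatorname{vol}(T)\ge Ct$, each choice fails with probability at most $n^{-6t}$.

In the second class, both endpoints of $\sigma(e)$ are heavy. One of them is moved, so $\sigma(e)$ meets the set $T'$ of heavy users in $T$. The restriction of $\sigma^{-1}$ to the heavy users is the identity outside $T'$, so it has at most $n^{2t'}$ possible values with $|T'|=t'$. Apply Lemma 1 to it with $\mu=h\operatorname{vol}(T')$ and $x=\gamma\operatorname{vol}(T')/3$. Since $h\le1/C$ and $\operatorname{vol}(T')\ge t'n^{1/8}$, each choice fails with probability at most $n^{-6t'}$.

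Summing over $t,t'\ge1$ proves Step 2.

*Step 3: if the event of Step 2 holds and $U^*$ contains all heavy users, then every minimizer fixes each user of $U^*$.*

Suppose that a minimizer $\sigma$ moves the nonempty set $T$ of users in $U^*$. Among its matched edges that meet $T$, at most $\gamma\operatorname{vol}(T)$ leave $U^*$, by stability, and at most $\gamma\operatorname{vol}(T)$ lie inside $U^*$, by Step 2. The same argument for $\sigma^{-1}$ bounds the matched edges whose images meet $T$. Thus passing to $\sigma^T$ loses at most $4\gamma\operatorname{vol}(T)$ matched edges.

On the other hand, $\sigma^T$ matches every edge of $H$ inside $U^*$ that meets $T$, and there are at least $9\gamma\operatorname{vol}(T)/2$ of these. Since $\sigma^T$ fixes the seeds, this contradicts optimality.

Applying Step 1 to $i$ and to every heavy user completes the proof. □

### B. θ-RD and (θ, ϵ)-RD

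Let $d_\theta$ be the smallest prescribed degree of a target. The union bound and Markov's inequality give the following.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) If $\theta n\to\infty$ and $s^2d_\theta\ge(1+2\eta)\ln(\theta n)$, then a.a.s. every minimizer is a $\theta$-relative DA.*

*(ii) If $d_\theta\to\infty$, then a.a.s. every minimizer is a $(\theta,o(\theta))$-relative DA.*

The factor $1-\eta$ in Theorem 1 cannot be replaced by $1+\eta$. Otherwise $\Xi$ would identify all users of an ER pair with $s^2d=(1-\eta/2)\ln n$, which no attack can do a.a.s. [8].

### C. Extension: $s_a\ne s_u$

The proof uses only the graphs $G$ and $H$. Theorem 1 and Corollary 1 therefore hold with $s_as_u$ in place of $s^2$.

## V. RD Quantification with a Low-degree Periphery

In this section, low-degree users hold almost all of the total degree.

### A. Construction and Reduction

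Fix $s\in(0,1)$. Give the $K=\theta n$ targets prescribed degree $D$. Give the other $n'=n-K$ users, the *periphery*, prescribed degree $\lambda$. Two targets are adjacent with probability $h=D^2/M$, and we call $\kappa=Kh$ the *internal degree*. The seeds are targets, and $K'=K-\Lambda$. Throughout this section we assume, for a constant $c>0$, that
$$s\lambda\le\tfrac1{20},\qquad h\to0,\qquad\ln n=o(\kappa),\qquad\kappa=o(D),\qquad K'\ge n^c.\tag{1}$$

A target and a periphery user are adjacent with probability $q=\lambda D/M$. Note that $n'q=D-\kappa$ and $Dq=\lambda h\to0$.

Let $a_i$ and $b_i$ count the periphery neighbors of target $i$ in $G^a$ and $G^u$. Define
$$w=2\sqrt{s(1-s)D},\qquad r=\frac{2s^2\kappa}{w},\qquad\Delta_i=\frac{a_i-b_i}{w}.$$
The pairs $(a_i,b_i)$ are i.i.d., and each has the same law as $(b_i,a_i)$. The variable $\Delta_i$ has variance at most $1/2$ and converges in law to $N(0,1/2)$. Hence $\Pr(|\Delta_i|\le z)\to\operatorname{erf}(z)$.

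For a permutation $\tau$ of $V_\theta$, let $I(\tau)$ be its overlap inside $V_\theta$. Let $R(\tau)$ be the largest overlap on the remaining edges, over all extensions of $\tau$ to $V$. The next two lemmas let us compare values of $R$ without computing them.

**Lemma 2.** *Let $A,B$ be graphs on $V$, and let $\tau$ be a permutation of $V_\theta$. Let $\rho$ be an isomorphism from a union of components of $A$ to a union of components of $B$, both avoiding $V_\theta$. Then some extension of $\tau$ with maximum overlap also extends $\rho$.*

*Proof:* Relabel the periphery of $B$ so that $\rho$ is the identity on a set $X$. Let $\sigma$ be an optimal extension. Then $\sigma^X$ extends $\tau$ and $\rho$, and it matches every edge inside $X$.

For an edge $e$ of $A$ outside $X$, follow $e,\sigma(e),\sigma^2(e),\dots$. If the current pair is an edge of $A$ matched by $\sigma$, the next pair is an edge of $B$. That edge either avoids $X$, in which case it equals $\sigma^X(e)$, or lies inside $X$, in which case it is again an edge of $A$.

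So if $\sigma^X$ does not match $e$, the sequence reaches an edge of $A$ that $\sigma$ does not match. This edge is $e$ itself or lies inside $X$. In the latter case, $e$ is recovered by applying $\sigma^{-1}$ until the pair leaves $X$. Thus the unmatched edges of $\sigma^X$ inject into those of $\sigma$. □

Let $\Pi$ be the subgraph of $G^a$ induced by the periphery. The *type* of a periphery user $v$ is the isomorphism class of its component in $\Pi$, rooted at $v$. We write $\bullet$ for the one-vertex type. A periphery neighbor $v$ of a target $i$ is *private* if $iv$ is the only edge of $G^a$ between that component and $V_\theta$. A private neighbor of type $\bullet$ is a *leaf*.

Let $N_i^a(F)$ count the periphery neighbors of $i$ of type $F$, and let $Y_i^a$ count its non-private periphery neighbors. Put
$$\mu_F=\mathbb EN_i^a(F),\qquad Z_i^a=\sum_{F\ne\bullet}|N_i^a(F)-\mu_F|.$$
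Define $N_i^u,Y_i^u,Z_i^u$ in the same way from $G^u$, and let $\xi_i=Y_i^a+Y_i^u+Z_i^a+Z_i^u$.

**Lemma 3.** *For each $T\subseteq V_\theta$, there is a number $R_T$ such that every $\tau$ that moves only users of $T$ satisfies*
$$\sum_{i\in T}\Big(\sum_F\min\{N_i^a(F),N^u_{\tau(i)}(F)\}-Y_i^a-Y_i^u\Big)\le R(\tau)-R_T\le\sum_{i\in T}\min\{a_i,b_{\tau(i)}\}.\tag{2}$$
*The two bounds differ by at most $\sum_{i\in T}\xi_i$.*

*Proof:* From both graphs, delete all edges inside $V_\theta$ and all edges meeting $T$. Let $R_T$ be the best overlap of an extension of $\tau$ in the resulting graphs. It does not depend on $\tau$, since the users of $T$ are now isolated. Restoring the periphery edges at $T$ gives the upper bound.

For the lower bound, for each $i\in T$, pair as many private neighbors of $i$ in $G^a$ as possible with private neighbors of $\tau(i)$ in $G^u$ of the same type. The number of pairs is at least the left side of (2). After the deletion, the paired users are roots of distinct components, and paired components are isomorphic as rooted graphs. By Lemma 2, an extension with overlap $R_T$ respects all the pairs. Each pair then contributes one restored edge.

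Finally, put $\delta_F=N_i^a(F)-N^u_{\tau(i)}(F)$. Then
$$\min\{a_i,b_{\tau(i)}\}-\sum_F\min\{N_i^a(F),N_{\tau(i)}^u(F)\}=\frac12\Big(\sum_F|\delta_F|-\Big|\sum_F\delta_F\Big|\Big)\le\sum_{F\ne\bullet}|\delta_F|,$$
and the last sum is at most $Z_i^a+Z^u_{\tau(i)}$. □

**Lemma 4.** *In either graph,*
$$\max_iY_i=O_P(\lambda\kappa+\ln n),\qquad\mathbb EZ_i=O(\sqrt{\lambda D})+o(1),\qquad\max_iZ_i=O_P(\sqrt{\lambda D\ln n}+\ln n).$$
*Moreover, trees with $k$ edges contribute at most $3(k+1)^{3/2}(16s\lambda)^{k/2}\sqrt D$ to $\mathbb EZ_i$, and all other types together contribute $o(1)$.*

*Proof:* The graph $\Pi$ is an ER graph whose edge probability $p$ satisfies $n'p\le\nu:=s\lambda$. Let $\chi$ be the sum of the squares of its component sizes. Counting paths gives $\mathbb E\chi\le n'/(1-\nu)$. Hence $q^2\chi=O_P(\lambda h)$, and a.a.s. every component size $m$ satisfies $\mathrm emq\le1$.

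Given such a $\Pi$, the components contribute independently to $Y_i$. A component of size $m$ contributes only if it has at least two edges to $i$, or edges both to $i$ and to another target. The exponential moment of its contribution is thus at most
$$1+\mathrm e(mq)(Kmq)+\sum_{j\ge2}\frac{(\mathrm emq)^j}{j!}\le1+11Km^2q^2.$$
So $\mathbb E[e^{Y_i}\mid\Pi]\le e^{11Kq^2\chi}$, where $Kq^2\chi=O_P(\lambda\kappa)$. Markov's inequality and a union bound give the first claim.

Let $n_F$ be the number of users whose type is a given tree $F$ with $k\ge0$ edges. Then $\mathbb En_F\le n'\nu^k$, so $\mu_F\le D\nu^k$. Toggling one pair changes $n_F$ by at most $2(k+1)$. A change requires the pair, when present or when absent, to touch a component containing a user of type $F$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}n_F\le4(k+1)^2\big(k+pn'(k+1)\big)\mathbb En_F\le8(k+1)^3\,\mathbb En_F.\tag{3}$$

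Given $\Pi$, the variable $N_i(F)$ is $\operatorname{Bin}(n_F,sq)$. Hence $\operatorname{Var}N_i(F)\le9(k+1)^3\mu_F$. There are at most $4^k$ rooted trees with $k$ edges, which gives their stated contribution. These bounds sum over $k\ge1$ to $O(\sqrt{\lambda D})$, because $16\nu\le4/5$. The expected number of users in components with a cycle is at most $\sum_{j\ge3,\,l\ge0}\nu^{j+l}=O(1)$, so their types contribute $O(q)$.

Finally, given $\Pi$, the variable $Z_i$ depends only on the indicators of edges from $i$ to non-isolated users of $\Pi$. Each indicator changes $Z_i$ by at most 1, and their total mean is $\zeta=O_P(\lambda D)$. The Bernstein form of the bounded differences inequality [20] gives
$$\Pr\big(Z_i\ge\mathbb E[Z_i\mid\Pi]+y\ \big|\ \Pi\big)\le\exp\Big(-\frac{y^2}{2\zeta+2y/3}\Big).$$
The conditional mean is the same for all $i$, so a union bound gives the bound on $\max_iZ_i$. □

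**Lemma 5.** *A.a.s., the targets are the $K$ users of largest degree in each graph, and every minimizer maps $V_\theta$ onto itself.*

*Proof:* A.a.s., every periphery user has degree at most $\ln n$. By (3), a.a.s. $n_\bullet\ge0.9n'$. Chernoff's bound and Lemma 4 then show that every target has at least $N_i(\bullet)-Y_i\ge sD/2$ leaves in each graph. This proves the first claim.

Suppose that a minimizer sends a target $i$ to the periphery. Then it sends some periphery user to a target $j$, and neither $i$ nor $j$ is a seed. Map $i$ to $j$ instead, and map $\lceil sD/2\rceil$ leaves of $i$ to leaves of $j$. Keep all assignments that do not conflict with these, and complete the permutation arbitrarily.

Every matched edge that is lost meets $i$ or has an image that meets $j$. There were at most $2\ln n$ such edges, and at least $sD/2$ are gained. This is a contradiction. □

**Lemma 6.** *A.a.s., uniformly over all $\tau$ that move exactly $t\ge2$ targets,*
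$$I(\mathrm{id})-I(\tau)=(1+o(1))\,s^2\kappa t\Big(1-\frac t{2K}\Big).$$

*Proof:* Let $T$ be the moved set. Only pairs meeting $T$ matter, and $V_\theta$ contains $tK-t(t+1)/2$ of them. The identity matches each independently with probability $s^2h$. For fixed $\delta>0$, a deviation of $\delta\kappa t$ from the mean has probability $e^{-\Omega(\kappa t)}$.

At most $t/2$ of these pairs are fixed by $\tau$. By Lemma 1 with $\mu=h\kappa t=o(\kappa t)$, the probability that $\tau$ matches $\delta\kappa t$ of the others is also $e^{-\Omega(\kappa t)}$. There are at most $K^{2t}$ choices of $\tau$, and $\ln K=o(\kappa)$, so a union bound applies. □

**Remark.** By Lemmas 5 and 6, every target is identifiable under (1). It suffices to keep the $K$ top-degree users of each graph and to minimize the edge difference among them. These users induce a correlated ER pair with correlation $s-o(1)$, so [4] identifies them in polynomial time when $s\ge0.6$. The failures below are therefore failures of the objective.

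Define
$$\Phi(\tau)=\frac2w\big[I(\mathrm{id})+R(\mathrm{id})-I(\tau)-R(\tau)\big].$$
By Lemma 5, a.a.s. the restrictions of the minimizers to $V_\theta$ are exactly the seed-fixing permutations that minimize $\Phi$. Apply Lemma 3 to $\tau$ and to the identity, and use Lemma 6. A.a.s., for every $\tau$ with moved set $T$ of size $t$,
$$\Phi(\tau)=(1+o(1))\,rt\Big(1-\frac t{2K}\Big)+\sum_{i\in T}\Big(\frac{|a_i-b_{\tau(i)}|}w-|\Delta_i|\Big)+\mathcal E_\tau,\qquad|\mathcal E_\tau|\le\frac2w\sum_{i\in T}\xi_i.\tag{4}$$
The first term is the cost of breaking edges among the targets. The second is the change obtained by fitting the noise in their degrees.

### B. θ-RD

**Theorem 2.** *Assume (1) and $\lambda\to0$, and fix $\eta\in(0,1)$.*

*(i) If $r\ge(1+\eta)\sqrt{\ln K'}$, then a.a.s. every minimizer is a $\theta$-relative DA.*

*(ii) If $r\le(1-\eta)\sqrt{\ln K'}$, then a.a.s. no minimizer is a $\theta$-relative DA.*

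*Proof:* By Lemma 4 and $\ln K'=\Theta(\ln n)$, a.a.s. $\mathcal E_\tau=o\big(t(r+\sqrt{\ln K'})\big)$ uniformly in $\tau$.

(i) Bernstein's inequality gives $\Pr(|\Delta_i|\ge z)\le2e^{-(1-o(1))z^2}$ for $z=o(w)$. So a.a.s. $|\Delta_i|\le(1+\eta/2)\sqrt{\ln K'}$ for all non-seed targets. Since $(1+\eta)(1-\eta/8)>1+\eta/2$, formula (4) gives $\Phi(\tau)>0$ for every seed-fixing $\tau$ with $0<t\le\eta K/4$.

A.a.s. we also have $\sum_i|\Delta_i|\le K$. For $t>\eta K/4$ this is $o(rt)$, while the first term of (4) is at least $rt/3$. Hence the identity is the unique optimum.

(ii) Let $\mu=s(D-\kappa)$ and $y=(1-\eta/2)\,w\sqrt{\ln K'}/2$. Write $a_i=x_0+x_a$ and $b_i=x_0+x_u$, where $x_0$ counts the periphery neighbors of $i$ common to both graphs. With probability at least $3/4$, $x_0$ is within $2\sqrt D$ of $s^2(D-\kappa)$.

Expose $x_a$ and then $x_u$. As long as the counts already exposed are $O(D)$, each is conditionally binomial with mean $s(1-s)(D-\kappa)+O(Dq)$. Since $\sqrt D\ll y\ll D$, binomial moderate deviations apply. A deviation between $y+3\sqrt D$ and $2y$ in a prescribed direction has conditional probability
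$$\exp\Big(-(1+o(1))\frac{y^2}{2s(1-s)D}\Big).$$
Taking $x_a$ large and $x_u$ small gives
$$\Pr(a_i\ge\mu+y,\ b_i\le\mu-y)\ge(K')^{-(1-\eta/2)^2-o(1)}.$$

By independence, a.a.s. some non-seed target $i$ satisfies this event. Likewise, some non-seed target $j$ satisfies $a_j\le\mu-y$ and $b_j\ge\mu+y$. For these two targets,
$$|a_i-b_j|+|a_j-b_i|\le|a_i-b_i|+|a_j-b_j|-4y.$$
By (4), the transposition of $i$ and $j$ has $\Phi\le2r-(2-\eta-o(1))\sqrt{\ln K'}<0$. So the identity is not optimal. □

Seeds enter this threshold only through $\ln K'$. Revealing 99% of the targets leaves it unchanged to first order.

### C. (θ, ϵ)-RD

**Theorem 3.** *Assume (1), $\lambda\to0$, $r\to r_0\in[0,\infty)$ and $\Lambda/K\to\beta\in[0,1)$. Let $y^*$ be the largest solution in $[0,1]$ of*
$$y=\operatorname{erf}\big(r_0(\beta+(1-\beta)y)\big).$$
*Then, uniformly over minimizers, the fraction of non-seed targets that are fixed converges in probability to $y^*$. Without seeds, $y^*>0$ if and only if $r_0>\sqrt\pi/2$.*

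*Proof:* Here $\kappa=O(w)$, so Lemma 4 gives $\sum_i\xi_i=o_P(Kw)$. Define
$$\varphi(y)=\frac{r_0}2\Big(1-(\beta+(1-\beta)y)^2\Big)-(1-\beta)\int_y^1\operatorname{erf}^{-1}(z)\,dz.$$

The $|\Delta_i|$ are i.i.d., have bounded second moments, and have limiting distribution function $\operatorname{erf}$. Thus the largest $(1-y)K'$ of the non-seed values sum to $K'\int_y^1\operatorname{erf}^{-1}+o_P(K')$, uniformly in $y$. By (4), every seed-fixing $\tau$ that fixes a fraction $y$ of the non-seed targets satisfies
$$\Phi(\tau)/K\ge\varphi(y)-o_P(1).\tag{5}$$

Next we attain $\varphi(y^*)$. Let $Q$ be the set of non-seed targets with $|\Delta_i|>\operatorname{erf}^{-1}(y^*)$. Let $\tau_0$ fix the other targets and pair $(a_i)_{i\in Q}$ with $(b_i)_{i\in Q}$ in sorted order. Then
$$\sum_{i\in Q}|a_i-b_{\tau_0(i)}|=\sum_{k\in\mathbb Z}\Big|\sum_{i\in V_\theta\setminus S}\mathbf 1_{i\in Q}\big(\mathbf 1_{a_i\le k}-\mathbf 1_{b_i\le k}\big)\Big|.$$

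The inner summands are i.i.d., and they are centered by the symmetry of $(a_i,b_i)$. A summand is nonzero only if $k$ lies between $a_i$ and $b_i$. By the fourth moment bound for binomials, this has probability $O(\min\{1,D^2/(k-\mathbb Ea_i)^4\})$. By Cauchy–Schwarz, the whole sum has expectation $O(\sqrt{KD})=o(Kw)$. Since $\tau_0$ moves at most $|Q|=(1-y^*+o_P(1))K'$ targets, (4) gives
$$\Phi(\tau_0)/K\le\varphi(y^*)+o_P(1).\tag{6}$$

Finally, $\varphi'(y)$ has the sign of $y-\operatorname{erf}(r_0(\beta+(1-\beta)y))$. This function equals $y$ if $r_0=0$. Otherwise it is strictly convex, nonpositive at 0, and positive at 1. In both cases $y^*$ is the unique minimum point of the continuous function $\varphi$, so (5) and (6) prove the convergence. The last claim follows from $\operatorname{erf}'(0)=2/\sqrt\pi$. □

The collapse at $r\to0$ does not need a vanishing periphery degree.

**Theorem 4.** *Assume (1), with $\lambda$ possibly constant, and suppose $\kappa=o(\sqrt D)$. Then a.a.s. every minimizer fixes only $o(K')$ non-seed targets.*

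*Proof:* Let $T=V_\theta\setminus S$. We first find a permutation $\tau_0$ of $T$ with
$$\sum_{i\in T}\sum_F|N_i^a(F)-N^u_{\tau_0(i)}(F)|=o_P(K'\sqrt D).\tag{7}$$

By Lemma 4, the types other than trees with at most $k$ edges contribute at most a quantity that does not depend on $\tau_0$ and has expectation $(\delta_k+o(1))K'\sqrt D$, where $\delta_k\to0$ as $k\to\infty$. It thus suffices to treat a fixed finite set of tree types. Passing to subsequences, we may assume that each $\mu_F/D$ converges.

Given $\Pi$, the vectors $\big((N_i^a(F)-\mu_F)/\sqrt D\big)_F$ are i.i.d. over $i$, and their coordinates are independent rescaled binomials. By (3), their conditional means are $O_P(\sqrt q)=o_P(1)$. Their empirical law therefore converges in probability to a centered Gaussian law. The convergence holds in the Wasserstein-1 distance, since the second moments are bounded. The vectors from $G^u$ have the same limit. An optimal coupling of two empirical laws on $K'$ points each is given by a permutation, and this proves (7).

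Let $\tau$ be the restriction of a minimizer. By Lemma 6, $R(\tau)\ge R(\tau_0)-O(\kappa K')$. Apply the upper bound in (2) to $\tau$ and the lower bound to $\tau_0$, using $\min\{x,y\}=(x+y-|x-y|)/2$. By (7) and Lemma 4,
$$\sum_{i\in T}|a_i-b_{\tau(i)}|=o_P(K'\sqrt D).$$
For fixed $y>0$, a.a.s. any $yK'$ of the non-seed values $|a_i-b_i|$ sum to $\Omega(K'\sqrt D)$, because the limit law of $\Delta_i$ has no atom at 0. So $\tau$ fixes fewer than $yK'$ non-seed targets. □

### D. Extension: Maximum Likelihood

Suppose that the attacker is told the set $V_\theta$ in both graphs and maximizes the likelihood over permutations that preserve $V_\theta$ and fix the seeds. Up to an additive constant, the log-likelihood is a weighted overlap (cf. [10]). An edge of probability $p\to0$ has weight
$$\ln\frac{1-2ps+ps^2}{p(1-s)^2}=(1+o(1))\ln(1/p).$$

**Corollary 2.** *If also $h\le n^{-c}$, then Theorems 2–4 hold for this attack, with $r$ replaced by $r\ln(1/h)/\ln(1/q)\le r$.*

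*Proof:* Scale the weights so that edges inside $V_\theta$ have weight 1. Target–periphery edges then have weight $\alpha=(1+o(1))\ln(1/q)/\ln(1/h)=\Theta(1)$. The injection in Lemma 2 preserves weights, since an edge meeting $V_\theta$ never enters $X$. Thus (2) holds with both bounds multiplied by $\alpha$. Dividing the objective by $\alpha$ gives (4) with $r/\alpha$ in place of $r$, and the proofs are unchanged. □

### E. Extension: $s_a\ne s_u$

**Theorem 5.** *Fix $0<s_a<s_u<1$. Assume (1) with $s=s_u$, and suppose $\lambda D=o(\kappa)$. Then a.a.s. every minimizer is a $\theta$-relative DA.*

*Proof:* Inequality (2) is deterministic. Lemma 4 applies to each graph separately, Lemma 5 holds with $s_a$ in place of $s$, and Lemma 6 holds with $s_as_u$ in place of $s^2$.

In either graph, the number of periphery neighbors of $i$ of type other than $\bullet$ is conditionally binomial with mean $O_P(\lambda D)$. Together with Lemma 4, this shows that a.a.s. every target has only $o(\kappa)$ periphery neighbors that are not leaves. Moreover, $a_i=(s_a+o(1))D$ and $b_i=(s_u+o(1))D$ uniformly in $i$. So each target has more than $a_i$ leaves in $G^u$.

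If $\tau$ moves a set $T$ of $t>0$ targets, (2) now gives
$$R(\mathrm{id})\ge R_T+\sum_{i\in T}a_i-o(\kappa t)\ge R(\tau)-o(\kappa t).$$
On the other hand, $I(\mathrm{id})-I(\tau)\ge s_as_u\kappa t/3$. Hence $\tau$ is not optimal. □

## VI. Comparison with the Existing RD Quantification

### A. Range of Validity

Let $l$ be the smallest edge probability in $G$. Let $l_\theta$ and $h_\theta$ be the smallest and largest edge probabilities inside $V_\theta$. Put
$$P_1=(l+l_\theta)(1-h_\theta s),\qquad P_2=2h_\theta(1-s),\qquad f_s=\frac{s(P_1-P_2)^2}{8(P_1+P_2)}.$$

The condition on $s$ in [1, Theorem 6] is equivalent to $P_1>P_2$. Its lower bound on $f_s$ depends on the number $k$ of errors. For $\theta n\ge4$, that bound is $\Theta(\ln n/(\theta n))$ at $k=1$ and $O(\ln n/(\theta n))$ for all $k\le\theta n$. So, up to an unspecified constant $A$, the hypothesis is
$$P_1>P_2\qquad\text{and}\qquad\theta nf_s\ge A\ln n.\tag{8}$$

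**Theorem 6.** *Fix $s\in(1/2,1)$ and $c>0$, and let there be no seeds.*

*(i) There is a constant $A$ such that, if $\theta\ge c/\ln n$, $h\le1/A$ and (8) holds, then a.a.s. every minimizer is a $\theta$-relative DA.*

*(ii) If $\theta=o(1/\ln n)$ and $\theta n\ge n^c$, there are degree sequences with $h\to0$ that satisfy (8) with $A\to\infty$, for which a.a.s. no minimizer is a $\theta$-relative DA.*

*(iii) If in (ii) we have $\theta=o(1/\ln^3n)$, the sequences can be chosen so that a.a.s. every minimizer fixes only $o(\theta n)$ targets.*

*Proof:* (i) Since $P_1>P_2$, we have $f_s\le P_1/8\le l_\theta/4$. Every target therefore has $d_i\ge(\theta n-1)l_\theta\ge2A\ln n$, and so $M\ge2cAn$. For large $A$, Corollary 1 applies with $\eta=1/4$.

(ii) and (iii) Take $j=1$ for (ii) and $j=2$ for (iii). Let $\omega\to\infty$ so slowly that $\omega\le\ln n$ and $\theta\omega^5\ln^{2j-1}n\to0$. In the construction of Section V, set
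$$\kappa=\omega\ln n,\qquad D=\omega^3\ln^jn,\qquad M=KD^2/\kappa,\qquad\lambda=(M-KD)/n'.$$
Then $\lambda=O(\theta\omega^5\ln^{2j-1}n)\to0$ and $h=\kappa/K\to0$, so (1) holds.

Since $l=o(h)$ and $l_\theta=h_\theta=h$, we have $P_1\sim h$ and $P_2=2(1-s)h$. Thus $P_1>P_2$ for large $n$, and $\theta nf_s=\Theta(\kappa)=\Theta(\omega\ln n)$.

Finally, $r=O(\omega^{-1/2}\ln^{1-j/2}n)$. Apply Theorem 2(ii) when $j=1$ and Theorem 4 when $j=2$. □

**Remark.** Parts (ii) and (iii) refute the edge-difference assertion of [1, Theorem 6] for small $\theta$, even when the periphery is mapped as favorably as possible for the correct DA. The targets remain identifiable by other attacks, as noted in Section V-A. For constant $\theta$ and small edge probabilities, part (i) confirms the assertion about minimizers.

### B. A Polynomial Example

Take $s=0.6$, the default value in the evaluation of [1], with no seeds and
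$$K=\lceil n^{0.22}\rceil,\qquad D=n^{0.36},\qquad\lambda=n^{-0.22}.$$
Then $\kappa\sim n^{0.16}$, so (8) holds with a polynomial factor to spare. Also $\sqrt D=n^{0.18}$ and $\lambda D=n^{0.14}$. The following statements all hold a.a.s.

- The attack $\Xi$ and the maximum-likelihood attack each identify only $o(K)$ targets (Theorem 4 and Corollary 2).
- The polynomial-time attack of [4], run on the $K$ top-degree users alone, identifies all of them.
- If the attacker first deletes each edge of $G^a$ independently with probability $0.01$, then $\Xi$ itself identifies all of them (Theorem 5).

In particular, the success of $\Xi$ is not monotone in the sampling probabilities.

## VII. Conclusion

In this paper, we quantified edge-difference minimization as an attack on top-degree users. With small edge probabilities and total degree at least $\sqrt n$, it attains the optimal per-user error exponent when low-degree users hold a small share of the total degree. In our two-class graphs with vanishing periphery degree, perfect DA instead requires internal degree of order $\sqrt{D\ln n}$, although any internal degree $\gg\ln n$ makes the targets identifiable. Under the conditions of Theorem 6, these results place the boundary of the edge-difference guarantee of [1] at $\theta\asymp1/\ln n$. We have not determined the behavior of the attack for degree sequences between these two regimes.
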